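# The Number of Optimal Schedules in Speed Optimization for a Vessel with Two Time Windows per Port

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a vessel that must reach each port of a fixed voyage within a time window. With one window per port, a single schedule, the *good solution*, is known to minimize bunker fuel cost for every convex fuel curve. We determine how many schedules are needed when a port may have two windows.

Take two twice continuously differentiable fuel curves whose second derivatives are positive and not proportional. For a voyage with $n$ legs, the worst-case number of schedules needed to include an exactly optimal one for every mixture of the two curves is $n^{(1/4+o(1))\log_2 n}$. The lower bound also holds for the power laws $v^\alpha$ with $\alpha>1$ in an arbitrarily short interval, for which we prove the upper bound $n^{O(\log n)}$. For mixtures of $d+1$ such curves with linearly independent second derivatives, the number is $2^{\Theta(d\log^2(n/d))}$ when $n\ge120d$. The proofs also show that $1/4$ is the exact constant in the exponent for the linear one-parameter shortest path problem in acyclic graphs.

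**Keywords:** Bunker fuel; speed optimization; multiple time windows; parametric shortest path.

## Introduction

The fuel burned by a vessel depends strongly on its speed, but the exact relationship is seldom known when a schedule is drawn up. A cubic law is commonly assumed, while empirical studies report other exponents at reduced speeds (Adland et al. 2020; Berthelsen and Nielsen 2021). It is therefore useful to know how much the optimal schedule depends on the fuel curve. In this paper, we study this question for a voyage in which a port may offer two time windows, as happens when it closes for a night, a weekend or a low tide.

We first review the literature on speed optimization with time windows. Fagerholt et al. (2010) solve the problem by discretizing arrival times. Norstad et al. (2011) propose the Recursive Smoothing Algorithm, which Hvattum et al. (2013) prove to be exact. Multiple windows appear in the ship scheduling models of Christiansen and Fagerholt (2002) and Wang et al. (2014).

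Our starting point is Zhang et al. (2015). Motivated by the lack of knowledge about consumption at low speeds, they allow any convex fuel curve. They define a good solution by conditions that do not involve the curve, and prove that it is unique and is optimal whenever the voyage is feasible. Schoot Uiterkamp et al. (2022) and Schoot Uiterkamp (2025) extend this independence to resource allocation under submodular constraints. These results concern convex feasible sets and their integer analogues, and do not cover a port with two windows.

In method, our paper is closest to the work on parametric shortest paths, where arc costs are affine in one parameter. For a graph with $N$ nodes, Gusfield (1980) bounds the number of linear pieces of the optimal cost by $N^{\log N+O(1)}$. (All logarithms are to base 2.) Carstensen (1983) gives acyclic examples with $N^{\Omega(\log N)}$ pieces. Mulmuley and Shah (2001) simplify them, and Gajjar and Radhakrishnan (2019) make them planar. To our knowledge, the constant in the exponent has not been determined. These examples also choose the arc costs freely, whereas all legs of a voyage share one fuel curve.

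We show that the single schedule of Zhang et al. cannot be replaced by polynomially many once a second window is allowed. This holds for every continuous one-parameter family of smooth curves whose second derivatives are positive and not all proportional (Theorem 3). For mixtures of two such curves, the worst-case number of schedules is
$$n^{(1/4+o(1))\log n}.$$
To obtain the constant, we improve Gusfield's bound for acyclic graphs to $N^{(1/4+o(1))\log N}$ (Theorem 1) and construct a matching example. We also find the order of the exponent for families with $d$ linear parameters (Theorem 4). These results concern exact optimality. When all convex curves are allowed, exponentially many schedules are needed even for approximate optimality (Proposition 2).

The rest of the paper proceeds as follows. The next section states the problem and reduces it to a shortest path problem. We then prove the upper bounds, and afterwards construct the example that attains them. We close with some open questions.

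## Problem Description

We use the following notation.

| Symbol | Meaning |
|---|---|
| $P_0,\dots,P_n$ | Ports in sailing order. |
| $D_i$ | Distance from $P_{i-1}$ to $P_i$, with $D_i>0$. |
| $t_i$ | Arrival time at $P_i$, with $t_0=0$. |
| $v_{max}$ | Maximum speed. |
| $f(v)$ | Fuel cost per unit time at speed $v$. |
| $g(p)$ | Fuel cost per unit distance at *pace* $p=1/v$, that is, $g(p)=pf(1/p)$. |
| $\mathcal F$ | A family of fuel curves. |

A *fuel curve* is a convex continuous function $f$ on $[0,v_{max}]$ with $f(0)=0$. The function $g$ is then convex and nonincreasing. We put $g(p)=+\infty$ for $p<1/v_{max}$. A fuel curve is *regular* if it is twice continuously differentiable with $f''>0$ on $(0,v_{max})$. A *mixture* of curves is a convex combination of them.

**Problem:** Each of $P_1,\dots,P_n$ has one or two time windows, which are closed bounded intervals. A schedule $(t_1,\dots,t_n)$ is feasible if each $t_i$ lies in a window of $P_i$ and $t_i-t_{i-1}\ge D_i/v_{max}$. Its cost is
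$$\sum_{i=1}^n D_i\,g\!\left(\frac{t_i-t_{i-1}}{D_i}\right).$$
A set of feasible schedules *covers* $\mathcal F$ if it contains an optimal schedule for every $f\in\mathcal F$. We seek the least number $\nu(n,\mathcal F)$ such that, for every feasible voyage with at most $n$ legs, some set of at most that many schedules covers $\mathcal F$.

As in Zhang et al. (2015), fixed port stays are omitted, and constant speed on each leg is justified by Jensen's inequality. In our terms, their Theorem 3.1 states that with one window per port, one schedule covers all fuel curves. The following proposition uses their exchange argument.

**Proposition 1:** *For each feasible voyage with $n$ legs there is an acyclic graph with at most $4n$ nodes, independent of $f$, whose source-to-sink paths are feasible schedules. The arc costs are linear in $f$, and for every fuel curve a shortest path is an optimal schedule.*

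*Proof.* The source is $(P_0,0)$, and the sink is $P_n$ at its latest allowed time. The other nodes are the pairs of an intermediate port and an endpoint of one of its windows. Two nodes are joined if the constant-speed run between them respects $v_{max}$ and meets a window at every port on the way. The arc cost is the cost of that run.

An optimal schedule exists by compactness. Since $g$ is nonincreasing, some optimal schedule ends at the sink. Among these, take one that minimizes $\sum_i(t_i-t_{i-1})^2/D_i$. Suppose its pace changes at a port $P_i$ where $t_i$ is not a window endpoint. Move $t_i$ slightly so that the two adjacent paces get closer. This preserves feasibility, does not increase the cost, and strictly decreases the sum, which is a contradiction. Hence the schedule is a path of the graph. $\square$

The optimal path can depend on the curve. Let $D_1=1$, $D_2=2$, $t_2=3$ and $v_{max}\ge2$, and let $P_1$ be closed between times $0.5$ and $1.75$. For $f=v^3$, the early and late windows cost about $5.28$ and $5.45$. For $f=v^4$, they cost about $9.02$ and $8.38$.

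If $k$ ports have two windows, then $2^k$ schedules cover all fuel curves, one for each selection of windows. Without further knowledge of the curve, this cannot be improved.

**Proposition 2:** *For every $k\ge1$ and $\rho\ge1$ there is a voyage with $2k$ legs and $k$ two-window ports with the following property. Any set of schedules that contains, for every nonnegative fuel curve, a schedule costing at most $\rho$ times the optimum has at least $2^k$ members.*

*Proof.* Choose units and speeds so that $1=u_0<u_1<\dots<u_{2k}\le v_{max}$. Fix $t_{2i}=D_1+\dots+D_{2i}$ for each $i$. Call leg $j$ *fast* if its speed is at least $u_j$. Give $P_{2i-1}$ the two windows which express that leg $2i-1$ or leg $2i$ is fast.

Let $h_j(v)=c_j\max\{v-u_{j-1},0\}$, with $c_j$ chosen so that leg $j$ costs 1 at speed $u_j$. Choose $D_1,D_2,\dots$ in turn so that $c_jD_l<1/(\rho k^2)$ whenever $l>j$.

Let $Z$ contain one leg of each pair, and put $f_Z=\sum_{j\notin Z}h_j$. If each leg $l\in Z$ is sailed at speed $u_l$, the other legs have speed below 1, and the cost under $f_Z$ is less than $1/\rho$. A schedule with a fast leg outside $Z$ costs at least 1. Thus a schedule within a factor $\rho$ of optimal for $f_Z$ has exactly $Z$ as its set of fast legs. There are $2^k$ sets $Z$. $\square$

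In practice the curve belongs to a family with few parameters. The rest of the paper treats that case.

## Upper Bounds on the Number of Schedules

We number the nodes of an acyclic graph by consecutive integers in topological order. We treat every pair $u<w$ as an arc, giving missing arcs infinite cost. The *span* of a path from $u$ to $w$ is $w-u$.

An *expression* describes a set of paths with common ends. A single arc is an expression of size 1. We may take the union of two expressions from $u$ to $w$, or concatenate an expression from $u$ to $c$ with one from $c$ to $w$. In both cases the sizes add. The next observation is known; see Hrubeš and Yehudayoff (2021).

**Lemma 1:** *If the finite arc costs are affine in a parameter, then the least cost of a path in an expression of size $s$ has at most $s$ linear pieces.*

*Proof.* The least cost is concave and piecewise linear, or else identically infinite with no pieces. A minimum of two such functions uses only their lines, each at most once. A sum has only their breakpoints. The claim follows by induction. $\square$

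Let $L(i,j)$ be the least number such that, whenever $0<w-u\le2^i$, some expression of size at most $L(i,j)$ contains all paths from $u$ to $w$ with at most $2^j$ arcs. Trying every middle node, as in Gusfield's argument, gives $L(i,j)\le2^{i+1}L(i,j-1)$. Hence
$$L(i,j)\le2^{(i+1)j}.\tag{1}$$

We improve on (1) in two ways. First, a path with many arcs can be cut at nodes of a small random sample, an idea used by Ullman and Yannakakis (1991). Second, we order the cuts so that a piece reached after many cuts has a small span. For this we need the following result of Gilbert and Moore (1959).

**Gilbert–Moore Lemma:** *Given a sequence of positive weights with sum at most 1, there is a binary tree that has them as its leaves, in order, such that a leaf of weight $\omega$ has depth at most $\lceil\log(1/\omega)\rceil+1$.*

*Proof.* See the Appendix. $\square$

**Lemma 2:** *Let $1\le r<j\le i$ be integers and let $q=(r+2)2^{i-j+r+1}$. Then*
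$$L(i,j)\le2^i(r+4)\max_{\kappa\in\{0,\dots,r\}}(2q)^{\kappa+3}L(i-\kappa,\,j-r).$$

*Proof.* Fix $u,w$ with $2\le w-u\le2^i$; the case $w-u=1$ is trivial. Let $h=2^{j-r-1}$. Given a path from $u$ to $w$ with at most $2^j$ arcs, divide its interior nodes in order into groups of $h$, leaving fewer than $h$ over. There are fewer than $2^{r+1}$ groups. A set $S$ *hits* the path if it meets every group.

Draw $S$ by $q$ independent uniform choices among the nodes between $u$ and $w$. A given group is missed with probability at most $e^{-qh/2^i}=e^{-(r+2)}$. So a given path is hit with probability at least $1/2$. There are fewer than $2^{2^i}$ paths. If we draw $2^i$ independent sets, the expected number of paths hit by none of them is therefore below 1. Hence there are $2^i$ sets of at most $q$ nodes such that every path is hit by one of them.

Fix one of these sets $S$ and a path that it hits. Cut the path at one node of $S$ in each group. This gives at most $2^{r+1}$ pieces, each with at most $2h=2^{j-r}$ arcs. Give a piece of span $\sigma$ the weight
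$$\omega=\sigma2^{-i-1}+2^{-r-2}.$$
The weights sum to at most 1. In the Gilbert–Moore tree, a piece at depth $k$ has $k\le r+3$ and $\omega<2^{2-k}$. Its span is therefore at most $2^{i-\kappa_k}$, where $\kappa_k=\max\{k-3,0\}$.

For $a<b$ in $S\cup\{u,w\}$ and $k=r+3,\dots,0$, define $E_k(a,b)$ as the union of the following expressions.

- If $b-a\le2^{i-\kappa_k}$, we take a smallest expression containing all paths from $a$ to $b$ with at most $2^{j-r}$ arcs. Otherwise we take the arc $(a,b)$.
- If $k<r+3$, we also take the concatenation of $E_{k+1}(a,c)$ and $E_{k+1}(c,b)$ for each $c\in S$ with $a<c<b$.

These expressions depend on $S$ but not on the path. By induction from the leaves, the subpath represented by a tree node at depth $k$ belongs to the corresponding $E_k$. Thus $E_0(u,w)$ contains every path hit by $S$. Its size is at most
$$\sum_{k=0}^{r+3}(2q)^kL(i-\kappa_k,\,j-r).$$
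Since $k\le\kappa_k+3$, the union over the $2^i$ sets gives the bound. $\square$

**Theorem 1:** *In an acyclic graph with $N$ nodes and arc costs affine in one parameter, the cost of a shortest path between two given nodes has at most*
$$2^{\frac14\log^2N+O(\log^{3/2}N)}$$
*linear pieces. Consequently, if $\mathcal F$ consists of the mixtures of any two fuel curves, then $\log\nu(n,\mathcal F)\le\frac14\log^2n+O(\log^{3/2}n)$.*

*Proof.* Let $r=\lceil\sqrt{\log N}\rceil$. By Lemma 1 it suffices to bound $L(r^2,r^2)$. Apply Lemma 2 a total of $r-1$ times, each time following a maximizing $\kappa$. The inequality $j\le i$ is preserved because $\kappa\le r$. We end with $j=r$, where (1) gives $\log L(i,r)=O(r^3)$.

One application adds at most
$$i+\log(r+4)+(\kappa+3)\bigl(i-j+r+2+\log(r+2)\bigr)=\kappa(i-j)+O(r^2)$$
to the logarithm. Let $K$ be the sum of the chosen values of $\kappa$. The difference $i-j$ starts at 0 and grows by $r-\kappa\ge0$ in each application, so it never exceeds $r^2-K$. Therefore
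$$\log L(r^2,r^2)\le K(r^2-K)+O(r^3)\le\tfrac14r^4+O(r^3).$$
This proves the first statement. The second follows from Proposition 1 by taking one path for each linear piece. $\square$

For other families we use repeated doubling and count sign patterns. We claim no novelty for this method. Bounds for several parameters in general graphs are given by Barth et al. (2022) and Chillara et al. (2026).

**Theorem 2:** *(a) If $\mathcal F=\{v^\alpha:\alpha\ge1\}$, then $\nu(n,\mathcal F)\le n^{O(\log n)}$. (b) If $\mathcal F$ consists of the mixtures of $d+1$ fuel curves and $n\ge2d\ge2$, then $\log\nu(n,\mathcal F)=O(d\log^2(n/d))$.*

*Proof.* In case (a), put $d=1$. Divide the nodes of the graph in Proposition 1 into $d$ consecutive groups of at most $M=\lceil4n/d\rceil$ nodes.

For $h=0,\dots,\lceil\log M\rceil$, table $h$ lists a cheapest path with at most $2^h$ arcs for each pair of nodes in the same group, if one exists. Table 0 does not depend on $f$. An entry of table $h+1$ is the cheapest of at most $M$ candidates: the old entry and the concatenations of two old entries. We break ties in a fixed order. Given table $h$, table $h+1$ is thus determined by the signs of at most $dM^4$ cost differences.

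In case (a), each difference is a linear combination of at most $2n$ exponential functions of $\alpha$. It vanishes identically or has fewer than $2n$ zeros, so there are $O(nM^4)$ sign patterns. In case (b), the differences are affine in $d$ variables. The standard count of the faces of a hyperplane arrangement gives at most
$$\sum_{l\le d}2^l\binom{dM^4}{l}\le(2eM^4)^d$$
patterns. In both cases there are $M^{O(d\log M)}$ possible final tables.

In a shortest path, the part inside each group can be replaced by the entry of the final table. The resulting path is determined by that table and by its first and last node, if any, in each group. These nodes can be chosen in at most $(M^2+1)^d$ ways. $\square$

## Example

In this section, we construct voyages that attain the bounds in Theorems 1 and 2. We first build a discrete problem with many optimal solutions. We then realize it by a vessel that must pass certain points at one of finitely many times. Finally, we replace each such point by ports with at most two windows.

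A *chain* has layers $1,\dots,J$, each with a finite set of integer states. A *trajectory* chooses a state $x_j$ in each layer. At parameter $\lambda$ it costs
$$\sum_{j<J}A_j(x_{j+1}-x_j)^2+\sum_{j\le J}\bigl(\varphi_j(x_j)+\lambda\psi_j(x_j)\bigr),\tag{2}$$
where $A_j>0$ and $\varphi_j,\psi_j$ are arbitrary real functions.

Our chain makes the optimal trajectory spell out the digits of $\lambda$. This idea, and the use of a cost-to-go whose slope records the leading digits, come from the constructions of Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). We use two recursive copies where the last of these uses three, which is needed for the constant $1/4$.

Fix $m\ge1$ and let $B=2^{m+1}$. Let $\Lambda$ be the set of the $2^{m^2}$ numbers
$$\lambda=\sum_{k=1}^m z_kB^{-k},\qquad z_k\in\{0,\dots,2^m-1\}.$$
Write $\lambda^{(k)}$ for the sum of the first $k$ terms, and put $z_0=0$. Since $(2^m-1)/(B-1)<1/2$, we have
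$$z_k\le B^k(\lambda-\lambda^{(k-1)})<z_k+\tfrac12.\tag{3}$$

For a sign $\sigma=\pm1$, let $\Delta_0^\sigma$ be the empty sequence and let
$$\Delta_k^\sigma=(\Delta_{k-1}^{+},\ \sigma z_k,\ \Delta_{k-1}^{-}).$$
By induction, $\Delta_k^\sigma$ has $2^k-1$ terms, its sum is $\sigma z_k$, and its partial sums are at most $kB$ in absolute value. It determines $z_1,\dots,z_k$.

**Lemma 3:** *Let $0\le k\le m$, $\sigma=\pm1$, $a\in\mathbb R$ and $\Gamma>0$. There are a chain with $2^k$ layers, each with states $-mB,\dots,mB$, and a function $c$ on $\Lambda$ with the following property. For $\lambda\in\Lambda$, every trajectory with first state $x$ costs*
$$c(\lambda)+a\lambda^{(k)}x+e,$$
*where $e=0$ if its sequence of increments is $\Delta_k^\sigma$, and $e\ge\Gamma$ otherwise.*

*Proof.* For $k=0$, take one layer with zero cost. For $k\ge1$, let $W$ and $\Gamma'$ be large numbers to be chosen. By induction, take two chains of level $k-1$:

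- a left chain with sign $+$, coefficient $a-\sigma WB^k$ and gap $\Gamma'$;
- a right chain with sign $-$, coefficient $\sigma WB^k$ and gap $\Gamma$.

Denote their terms $c$ and $e$ by $c_L,e_L$ and $c_R,e_R$. Let $u$ be the last state of the left chain and $u'=u+\sigma\rho$ the first state of the right chain. Join the chains at the cost
$$W\left(\tfrac12\rho^2-B^k\lambda\rho\right)+aB^{-k}\rho u.$$
We have $\rho=\sigma(u'-u)$ and $2\rho u=\sigma\bigl(u'^2-u^2-(u'-u)^2\bigr)$. So the joined chain has the form (2) whenever $W>|a|$.

Define
$$Q(\rho)=\tfrac12\rho^2-B^k(\lambda-\lambda^{(k-1)})\rho,\qquad \beta=\sigma WB^k\lambda^{(k-1)}+aB^{-k}z_k,$$
$$e_M=W\bigl(Q(\rho)-Q(z_k)\bigr)+aB^{-k}(\rho-z_k)u.$$
The three costs add up to
$$c_L+c_R+WQ(z_k)+(a-\sigma WB^k)\lambda^{(k-1)}x+\beta u+e_L+e_M+e_R.$$
Since $(a-\sigma WB^k)\lambda^{(k-1)}+\beta=a\lambda^{(k)}$, this equals
$$c(\lambda)+a\lambda^{(k)}x+\bigl[e_L+\beta(u-x-z_{k-1})\bigr]+e_M+e_R,\tag{4}$$
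where $c=c_L+c_R+WQ(z_k)+\beta z_{k-1}$.

By (3), $z_k$ is the unique integer minimizer of $Q$. There are finitely many states and finitely many values of $\lambda$. We can therefore choose $W>|a|$ so that $e_M\ge\Gamma$ whenever $\rho\ne z_k$. If $\rho=z_k$, then $e_M=0$.

If the left increments are $\Delta_{k-1}^+$, then $e_L=0$ and $u-x=z_{k-1}$, so the bracket in (4) vanishes. Otherwise $e_L\ge\Gamma'$. As $\beta$ does not depend on $\Gamma'$, we can choose $\Gamma'$ so that the bracket is then at least $\Gamma$.

Each of the last three terms of (4) is now either zero or at least $\Gamma$. All three vanish exactly when the increments are $\Delta_k^\sigma$. $\square$

**Corollary 1:** *Let $I$ be an interval of positive length. There is a chain with $2^m+1$ layers of at most $2mB+1$ states, whose first and last layers have only the state 0, such that $2^{m^2}$ parameter values in $I$ have unique and pairwise different optimal trajectories.*

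*Proof.* Apply Lemma 3 with $k=m$, $\sigma=+1$, $a=0$ and $\Gamma=1$, and restrict the first layer to the state 0. The trajectory with increments $\Delta_m^+$ stays within the allowed states. Append a layer with the single state 0, using a coefficient $A<(mB)^{-2}$. This adds a cost in $[0,1)$, so that trajectory remains the unique optimum. An affine change of the parameter preserves the form (2) and moves $\Lambda$ into $I$. $\square$

This chain is a layered graph with $O(m4^m)$ nodes. It already shows that the constant $1/4$ in the first statement of Theorem 1 is best possible.

We now turn to the vessel. A *gate* is a position along the voyage together with a finite set of times. A *gate voyage* is a sequence of gates at increasing positions, in which the first has only the time 0 and the last has a single time $H$. A *route* chooses one time at each gate and sails at constant pace between gates. Its cost may be infinite.

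Fix paces $p_0,p_1,\dots,p_d>1/v_{max}$. For a regular curve $f$, define
$$\mu_i(f)=\frac{2\bigl(g'(p_i)-g'(p_0)\bigr)}{g''(p_0)},\qquad i=1,\dots,d.\tag{5}$$
Here $g'(p)=f(v)-vf'(v)$ and $g''(p)=v^3f''(v)>0$, with $v=1/p$. The numbers $\mu_i(f)$ will play the role of $\lambda$. To treat several parameters at once, we let layer $j$ of a chain use its own parameter $\mu_{i(j)}$ in (2).

**Lemma 4:** *Consider a chain whose first and last layers have only the state 0, and a finite set of regular curves. Suppose that, with the parameters (5), these curves have unique and pairwise different optimal trajectories. Then there is a gate voyage in which they have unique and pairwise different optimal routes, all with paces above $1/v_{max}$. It has four gates per layer, each with one time per state.*

*Proof.* Describe the time $t$ at position $\xi$ by its *offset* $t-p_0\xi$. For each curve, let
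$$G(s)=\frac{2\bigl(g(p_0+s)-g(p_0)-g'(p_0)s\bigr)}{g''(p_0)}.$$
All routes have the same total distance and duration. We may therefore charge $D\,G(y/D)$ for a stretch of length $D$ on which the offset changes by $y$, without changing the ranking of routes.

The function $G$ is convex and is positive away from 0. It satisfies $G(s)=s^2+o(s^2)$ and $G'(p_i-p_0)=\mu_i$. By convexity, there is $\gamma>0$ with $G(s)\ge\gamma|s|$ for $|s|\ge1$.

Add constants so that every $\varphi_j\ge0$. Let $\varepsilon>0$ be small, and put
$$\ell=\varepsilon^{3/2},\qquad s_j=p_{i(j)}-p_0,\qquad \eta_j=\ell(s_1+\dots+s_{j-1}).$$
The four gates of layer $j$ are spaced $\ell$ apart. The first gate of layer $j+1$ follows after a further distance $1/A_j$. State $x$ contributes the following offsets to the four gates, in order:
$$\eta_j+\varepsilon x,\qquad \eta_{j+1}+\varepsilon x+\varepsilon^2\psi_j(x),\qquad \eta_{j+1}+\varepsilon x+\varepsilon^{7/4}\sqrt{\varphi_j(x)/2},\qquad \eta_{j+1}+\varepsilon x.$$
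We distinguish two kinds of route.

**Case 1:** The route uses one state $x_j$ at all four gates of each layer $j$. Writing $\varphi=\varphi_j(x_j)$ and $\psi=\psi_j(x_j)$, its charge within layer $j$ is
$$\ell G\bigl(s_j+\varepsilon^{1/2}\psi\bigr)+\ell G\bigl(\varepsilon^{1/4}\sqrt{\varphi/2}-\varepsilon^{1/2}\psi\bigr)+\ell G\bigl(-\varepsilon^{1/4}\sqrt{\varphi/2}\bigr).$$
This equals $\ell G(s_j)+\varepsilon^2(\mu_{i(j)}\psi+\varphi)+o(\varepsilon^2)$. The charge between layers $j$ and $j+1$ is $\varepsilon^2A_j(x_{j+1}-x_j)^2+o(\varepsilon^2)$. Hence the total charge is
$$\ell\sum_jG(s_j)+\varepsilon^2\cdot(\text{cost of the trajectory})+o(\varepsilon^2).\tag{6}$$
The first term is the same for all such routes, and the total is $O(\varepsilon^{3/2})$.

**Case 2:** The route changes state within a layer. For small $\varepsilon$, its offset then changes by at least $\varepsilon/2$ in absolute value over a distance $\ell\le\varepsilon/2$. Its charge is at least $\gamma\varepsilon/2$, which exceeds (6).

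There are finitely many curves and routes. So for small $\varepsilon$, the unique optimal route of each curve is the one given by its optimal trajectory. Each pace on that route tends to one of $p_0,\dots,p_d$ as $\varepsilon\to0$, and thus exceeds $1/v_{max}$. $\square$

The next lemma shows that a gate can be imitated by ports that each close only once.

**Lemma 5:** *Suppose that $R$ fuel curves have unique and pairwise different optimal routes in a gate voyage, all with paces above $1/v_{max}$. Then each gate with $w$ times can be replaced by at most $w+1$ ports, each with at most two windows, so that the voyage is feasible and no schedule is optimal for two of these curves.*

*Proof.* The first gate becomes $P_0$, and the last becomes a port with the window $[H,H]$. Discard gate times outside $[0,H]$, since no route of finite cost uses them.

Consider another gate, with times $\tau_1<\dots<\tau_w$. Replace it by ports $Y_w,Y_{w-1},\dots,Y_0$ in this sailing order, starting at the position of the gate and spaced a small distance $\delta$ apart. Their allowed times are
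$$Y_w:\ [0,\tau_w],\qquad Y_l:\ [0,\tau_l]\cup[\tau_{l+1},H]\quad(0<l<w),\qquad Y_0:\ [\tau_1,H].$$

We first show that each optimal route can be followed closely. Where it chooses $\tau_l$, call at $Y_l$ at time $\tau_l$, and sail at constant pace between these calls. The ports $Y_{l'}$ with $l'>l$ are reached before $\tau_l$, and those with $l'<l$ after $\tau_l$. So all windows are met. For small $\delta$ the speed limit holds, and the cost tends to that of the route as $\delta\to0$.

Conversely, take any feasible schedule. At each gate, let $l\ge1$ be the least index such that $Y_l$ is reached by time $\tau_l$. It exists because $l=w$ qualifies. The next port $Y_{l-1}$ is then reached no earlier than $\tau_l$. Hence at time $\tau_l$ the vessel is within distance $w\delta$ of the gate. This assigns a route to the schedule, independently of the curve.

By Jensen's inequality, the schedule costs at least as much as its assigned route does when each gate is moved to the position just found. Since $g$ is lower semicontinuous, the infimum of this cost over all such displacements has lower limit, as $\delta\to0$, at least the cost of the route.

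There are finitely many curves and routes. So for small $\delta$, every optimal schedule of one of the curves is assigned the optimal route of that curve. These routes are pairwise different. $\square$

We call $\{f_\theta:0\le\theta\le1\}$ a *continuous family* if each $f_\theta$ is regular and $f_\theta(v)$, $f'_\theta(v)$, $f''_\theta(v)$ are continuous in $\theta$ for each $v\in(0,v_{max})$. For such families there are only two possibilities.

**Theorem 3:** *Let $\mathcal F$ be a continuous family. If every $f''_\theta$ is a constant multiple of $f''_0$, then $\nu(n,\mathcal F)=1$. Otherwise $\nu(30m4^m,\mathcal F)\ge2^{m^2}$ for every $m\ge1$, and hence*
$$\log\nu(n,\mathcal F)\ge\tfrac14\log^2n-O(\log n\,\log\log n).$$

*Proof.* In the first case, $f_\theta(v)=cf_0(v)+av$ for constants $c>0$ and $a$. The term $av$ adds the same amount to the cost of every schedule, so all the curves have the same optimal schedules.

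In the second case, take $\theta$ such that $f''_\theta$ is not a multiple of $f''_0$, and fix $p_0$. There is a pace $p_1$ with $\mu_1(f_\theta)\ne\mu_1(f_0)$. Otherwise, differentiating (5) in $p_1$ would show that $g''_\theta$ is a multiple of $g''_0$, and the same would hold for $f''_\theta$ and $f''_0$. By continuity, the values of $\mu_1$ on $\mathcal F$ contain an interval $I$ of positive length.

Apply Corollary 1 to $I$, choose a curve for each of the $2^{m^2}$ parameter values, and apply Lemmas 4 and 5. No schedule is optimal for two of the chosen curves. The number of ports is at most
$$4(2^m+1)(2mB+2)\le30m4^m.$$
The largest $m$ with $30m4^m\le n$ is at least $\frac12(\log n-\log\log n)-O(1)$, which gives the last claim. $\square$

**Corollary 2:** *(a) If $\mathcal F$ consists of the mixtures of two regular curves whose second derivatives are not proportional, then $\nu(n,\mathcal F)=n^{(1/4+o(1))\log n}$. (b) If $\mathcal F=\{v^\alpha:\alpha_0\le\alpha\le\alpha_1\}$ with $1<\alpha_0<\alpha_1$, then*
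$$n^{(1/4-o(1))\log n}\le\nu(n,\mathcal F)\le n^{O(\log n)}.$$

*Proof.* Both are continuous families that fall under the second case of Theorem 3. The upper bounds are Theorems 1 and 2(a). $\square$

Finally, the same construction applies to several parameters, such as the coefficients of a polynomial fuel curve.

**Theorem 4:** *Let $\mathcal F$ consist of the mixtures of $d+1\ge2$ regular curves with linearly independent second derivatives. For $n\ge120d$,*
$$\log\nu(n,\mathcal F)=\Theta\bigl(d\log^2(n/d)\bigr),$$
*with absolute implied constants.*

*Proof.* The upper bound is Theorem 2(b). For the lower bound, fix $p_0$ and let $U$ be the space spanned by the $d+1$ functions $g$. Their second derivatives are linearly independent. Hence the linear functionals $g\mapsto g'(p)-g'(p_0)$, for $p>1/v_{max}$, vanish simultaneously only at $g=0$, and so they span the dual of $U$. The functional $g\mapsto g''(p_0)$ is nonzero. Complete it to a basis by choosing $d$ of the former, with paces $p_1,\dots,p_d$.

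In these coordinates, the combinations of the curves with positive coefficients form an open set on which $g''(p_0)>0$. Their vectors $(\mu_1,\dots,\mu_d)$ therefore include a product $I_1\times\dots\times I_d$ of intervals of positive length. Scaling a curve does not change (5), so all these vectors are attained in $\mathcal F$.

Take the chain of Corollary 1 for each $I_i$, with parameter $\mu_i$, and join the $d$ chains end to end. Their end layers have one state, so they are optimized independently. This gives $2^{dm^2}$ curves with unique and pairwise different optimal trajectories. By Lemmas 4 and 5,
$$\nu(30dm4^m,\mathcal F)\ge2^{dm^2}.$$
For $n\ge120d$, the largest admissible $m$ is at least 1 and is $\Omega(\log(n/d))$. $\square$

## Conclusion

We have measured how far the curve-independence of the good solution extends beyond one time window per port. With two windows, every continuous family of regular curves with non-proportional second derivatives needs superpolynomially many schedules in the worst case (Theorem 3). For mixtures of two such curves the number is $n^{(1/4+o(1))\log n}$ (Corollary 2), and the same constant is exact for linear parametric shortest paths in acyclic graphs (Theorem 1 and Corollary 1). With $d$ independent linear parameters, the logarithm of the number has order $d\log^2(n/d)$ for $n\ge120d$ (Theorem 4).

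Two questions remain. For power laws, we have found the order of the exponent but not its constant, since the costs of two schedules may cross more than once. In addition, our example uses legs of very different lengths, and its optimal schedules differ only slightly in cost. It would be valuable to know how many schedules are needed when distances and window endpoints are integers of polynomial size.

## Appendix

For completeness, we prove the Gilbert–Moore Lemma.

*Proof.* Place consecutive intervals in $[0,1]$ whose lengths are the given weights. For a weight $\omega$, let $k=\lceil\log(1/\omega)\rceil+1$. Since $2^{-k}\le\omega/2$, its interval contains a dyadic interval of length $2^{-k}$. That dyadic interval is a node at depth $k$ in the tree obtained by repeatedly halving $[0,1]$.

The chosen dyadic intervals have disjoint interiors and appear in the given order, so none is an ancestor of another. Take the union of their paths to the root, and contract every node that has only one child. This does not increase any depth, and it gives the required tree. $\square$
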